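\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\setlist[enumerate]{label=\alph*.}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Bc}{\mathcal B}
\newcommand{\ii}{\mathrm i}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{\textsf{Neural Network Significance Tests with\\ Instance-Optimal Confidence Intervals}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We develop a distribution theory for the gradient statistic of a trained neural network, which estimates the importance $\zeta=\E[(\partial_jf_\star(X))^2]$ of an input. The theory has three parts. First, the centered and studentized statistic is asymptotically standard normal under $\zeta=0$, for Sobolev smoothness $s>\max\{1,d/4\}$ and an unknown design density with no smoothness. Second, a correction built from $O(\log n)$ fits along the training path gives a confidence interval that is uniformly valid at and away from zero when $s>\max\{1,d/2\}$. Third, we give an explicit lower bound on the length of every valid interval at each individual distribution with Gaussian errors in the interior of the model. When $s>1+d/2$, our interval attains this bound up to a constant at all of these distributions simultaneously. For $d\ge4$ the threshold $1+d/2$ cannot be lowered. No bounds are placed on the weights. The results cover penalized least squares over wide networks of any depth with any non-affine Lipschitz activation, and wide shallow ReLU networks trained by gradient descent.
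\end{abstract}

\section{Introduction}

A fitted neural network comes with no table of coefficients and standard errors. A natural substitute for the squared coefficient of input $j$ is the average squared partial derivative of the fit. To use it as one uses a regression coefficient, one needs a test of whether its population value $\zeta$ is zero and an interval that says how large $\zeta$ is.

\citet{HG} introduced a test based on this statistic for shallow sigmoid networks, and \citet{FFL} treated multi-layer perceptrons with bounded weights. \citet{F} proposed a scale-insensitive version, with unbounded weights, Lipschitz activations and a target in $H^s$, $s>d/2$. Its main theorem states that, under $\zeta=0$, the rescaled statistic converges to a functional of the maximizer of a Gaussian process. The theorem leaves the scaling sequence unspecified and says nothing about power or about $\zeta>0$. Moreover, the moment bound that defines its network class is too weak to control the statistic (Proposition~\ref{p:counter}). We therefore regularize differently, and we use none of the results of that paper.

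We strengthen the theorem in three ways. First, we obtain a standard normal null limit with computable centering and scale, under $s>\max\{1,d/4\}$, together with the local power. Second, we extend the inference from the single value $\zeta=0$ to all values. Third, we show that the resulting interval is optimal at each distribution $P$ separately, which is a stronger property than minimax optimality. For $s>1+d/2$, the shortest length that a uniformly valid interval can have at $P$ is of order
\begin{equation}\label{e:bench}
\Lambda_n(P)=\underbrace{\left(\int_{\R^d}\frac{\xi_j^2\,\big|\E[\partial_jf_\star(X)e^{\ii\xi\cdot X}]\big|^2}{n+|\xi|^{2s}}\,\frac{d\xi}{(2\pi)^d}\right)^{1/2}}_{\mu_n(P)}+\underbrace{n^{-4(s-1)/(4s+d)}}_{\rho_n}.
\end{equation}
One interval, which knows neither $P$ nor the design density, has this length at every $P$. At interior points with Gaussian errors, an interval tailored to $P$ cannot do better.

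The closest result on testing is that of \citet{CD}. For uniform design and known noise variance, they show that $\rho_n$ is the minimax separation rate for $\zeta$, and they find the sharp constant. That rate is thus not new, but their test does not involve a network and they do not treat intervals. \citet{LKSS} obtain rate-optimal significance tests for a different measure of importance. Among network methods, \citet{FWZ} prove a normal null limit for a tilted average of smoothed derivatives of a deep network, and \citet{LBS} test $f_\star=0$ optimally with a network that reproduces a spline. \citet{LC} use early stopping of kernel gradient descent for testing.

Away from the null, derivative functionals were estimated by \citet{Sam} and \citet{HF} under smoothness conditions on the design. Intervals for quadratic measures of importance are delicate because the rate changes as the importance tends to zero. The usual remedies give up precision near zero \citep{WGSC}, and \citet{VW} describe as unsolved the construction of a uniformly valid interval with the right length both at and away from the null. To our knowledge, \eqref{e:bench} is the first determination of the right length for $\zeta$ at each distribution.

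Our arguments draw on several strands of work. The term $\mu_n(P)$ is a modulus of continuity in the sense of \citet{Don}, and we use it as a benchmark for a single distribution in the manner of \citet{CLX}. Our correction pairs coarse fits with fine ones, an idea related to the truncation of higher-order influence functions in \citet{RLTV}. We analyze gradient descent in the lazy regime of \citet{JGH} and \citet{COB}.

Section~\ref{s:frame} describes the model and the training rules. Section~\ref{s:inf} states the results on consistency, the null distribution, confidence intervals and optimality. Section~\ref{s:con} concludes. The proofs are in the appendices.

\section{Framework and Preliminaries}\label{s:frame}

\subsection{Regression Model and Regularity Conditions}

We observe $n$ independent copies of $(X,Y)$, where $X\in\X=[-1,1]^d$ and $Y=f_\star(X)+\varepsilon$. Fix $s>1$ and $B\ge3$.

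\begin{assumption}[Model]\label{a:model}
The law $P$ of $(X,Y)$ belongs to the class $\Pc$ defined by the following conditions.
\begin{enumerate}
\item $X$ has a density $p$ with $B^{-1}\le2^dp\le B$ on $\X$.
\item $\E[\varepsilon\mid X]=0$, $\E[\varepsilon^2\mid X]=\sigma^2\ge B^{-1}$ and $\E[\varepsilon^4\mid X]\le B$.
\item $\|f_\star\|_{H^s(\X)}\le B$.
\end{enumerate}
\end{assumption}

Compared with \citet{F}, we drop the bounds on $Y$, $f_\star$ and $\nabla f_\star$, and the independence of $\varepsilon$ and $X$. We add the lower bound on $p$. Let $\Pc^\circ$ consist of the laws in $\Pc$ for which $\varepsilon$ is Gaussian and independent of $X$, and $\|f_\star\|_{H^s}\le B/2$.

We write $\langle x,y\rangle_n=n^{-1}\sum_ix_iy_i$, with norm $\|\cdot\|_n$, and identify a function with its vector of values at the $X_i$ when needed. The symbols $Y$ and $\varepsilon$ also denote the sample vectors. The Lebesgue $L^2$ norm is $\|\cdot\|_2$ and the Euclidean norm is $|\cdot|$. Constants $c,C>0$ do not depend on $n$ or $P$, and $n$ is taken large. \emph{All stochastic orders and limits hold along every sequence $P=P_n\in\Pc$}, and so they are uniform over $\Pc$.

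\subsection{Hypotheses and the Benchmark for Intervals}

Fix a coordinate $j$ and put $u=\partial_jf_\star$ and $\zeta=\E[u(X)^2]$. The null hypothesis is $H_0:\zeta=0$, and the gradient statistic of a network $f$ is $\mathcal T_j[f]=\|\partial_jf\|_n^2$. An interval $I_n$ is \emph{honest} at level $1-\alpha$ if $\liminf_n\inf_{P\in\Pc}P(\zeta\in I_n)\ge1-\alpha$.

Under $H_0$ the benchmark \eqref{e:bench} equals $\rho_n$. Away from $H_0$ it depends on the shapes of $p$ and $u$ as well as on $\zeta$.

\begin{proposition}[Size of the Benchmark]\label{p:bench}\leavevmode
\begin{enumerate}
\item For all $P\in\Pc$, $\sqrt{\zeta/n}\le C\Lambda_n(P)$.
\item If $P$ is fixed and $pu$, extended by zero, satisfies $\partial_j(pu)\in L^2(\R^d)$, then $\sqrt n\,\mu_n(P)$ increases to $\|\partial_j(pu)\|_2$.
\item If $X$ is uniform and $f_\star$ is linear, then $\mu_n(P)\asymp\sqrt\zeta\,n^{-1/2+1/(4s)}$.
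\item For all $P\in\Pc$, $\mu_n(P)\le C\sqrt\zeta\,n^{-(s-1)/(2s)}$. For each $n$ and each value $\zeta\in[0,c]$, some $P\in\Pc^\circ$ attains this order.
\end{enumerate}
\end{proposition}

\subsection{Network Architecture and Training}

We use fully connected networks with activation $\psi$, an affine output layer and unrestricted weights. \citet{F} minimizes the squared loss over such networks subject only to a bound on $\E f(X)^2$. The following example shows why we need something more.

\begin{proposition}[A Moment Bound Does Not Suffice]\label{p:counter}
Let $\psi=\sin$ and $f_\star=0$. Let $X$ and $\varepsilon$ be independent and uniform on $\X$ and $[-1/2,1/2]$. Consider one-hidden-layer networks with fewer than $n$ parameters and $\E f(X)^2\le1$. Almost surely the squared loss has no minimizer, and along some minimizing sequence $\|f-f_\star\|_{L^2(P)}^2\to1/2$ and $\mathcal T_j[f]\to\infty$.
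\end{proposition}

Choose an integer $q\ge1$ such that $r:=q+(d+1)/2\ge s$. Let $R=\sqrt d+1$, let $(w,b)$ be uniform on $S^{d-1}\times[-R,R]$, and set
\[
K(x,x')=\E[(w\cdot x+b)_+^q(w\cdot x'+b)_+^q].
\]
The reproducing kernel Hilbert space $\Hc$ of $K$ is $H^r(\X)$ with an equivalent norm (Lemma~\ref{l:rkhs}). Our fits are indexed by a \emph{level} $t\in[1,M]$, where
\[
M=\lfloor(n/\log^2n)^{1/d}\rfloor .
\]
The level plays the role of an inverse bandwidth.

\begin{definition}[Training Rules]\label{d:train}
The networks $\hat f_t$ are obtained by one of the following two rules.
\begin{description}
\item[(LS)] Let $\psi$ be any non-affine Lipschitz function. Take any positive number of hidden layers, each of width at least $2n$. Among the networks that are differentiable at the $X_i$, let $\hat f_t$ be any minimizer of $\|Y-f\|_n^2+t^{-2r}\Omega(f)$, where
\[
\Omega(f)=\min\{\|h\|_\Hc^2:\ h(X_i)=f(X_i),\ \partial_jh(X_i)=\partial_jf(X_i)\text{ for all }i\}.
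\]
\item[(GD)] Let $f(x)=N^{-1/2}\sum_{\nu=1}^Nc_\nu(w_\nu\cdot x+b_\nu)_+^q$ with $N\ge n^{4+12r/d}$. Start from $c_\nu=0$ and independent copies $(w_\nu,b_\nu)$ of $(w,b)$. Run gradient descent on all parameters for the loss $\frac12\|Y-f\|_n^2$, with step $\eta=(2R)^{-2q}$. Let $\hat f_t$ be iterate number $\lceil t^{2r}\rceil$.
\end{description}
\end{definition}

The penalty $\Omega$ is a quadratic form in $2n$ values and slopes. It depends only on the function computed by the network, so it is insensitive to the scale of the weights. In (GD), $q=1$ is the ReLU, with derivative taken to be zero at the origin, and it covers $s\le(d+3)/2$.

\subsection{Linear Representation}

Let $g_t(z)=(z+t^{-2r})^{-1}$ under (LS) and $g_t(z)=\{1-(1-\eta z)^{\lceil t^{2r}\rceil}\}/z$ under (GD). With $\mathbf K=(K(X_i,X_{i'})/n)_{i,i'}$, define
\[
G_ty=\frac1n\sum_i(g_t(\mathbf K)y)_iK(\cdot,X_i),\qquad y\in\R^n .
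\]
Let $S_t$ and $A_t$ be the $n\times n$ matrices that send $y$ to the values of $G_ty$ and of $\partial_jG_ty$ at the $X_i$. Both are computable from the covariates.

\begin{proposition}[Representation]\label{p:rep}
Under (LS) a minimizer exists, and every minimizer has values $S_tY$ and $j$th derivatives $A_tY$ at the $X_i$. Under (GD),
\[
\sup_{1\le t\le M}\big\{\|\hat f_t-G_tY\|+\|\partial_j\hat f_t-\partial_jG_tY\|\big\}=O_P(n^{-2}),
\]
where $\|\cdot\|$ is either $\|\cdot\|_n$ or the $L^2(P)$ norm.
\end{proposition}

\section{Inference for the Gradient Statistic}\label{s:inf}

The results of this section hold under Assumption~\ref{a:model}, for both training rules. Write $\hat u_t=(\partial_j\hat f_t(X_i))_{i\le n}$ and $k_0=n^{2/(4s+d)}$, so that $\rho_n=k_0^{2-2s}=k_0^{2+d/2}/n$.

\subsection{Consistency}

\begin{theorem}[Consistency]\label{t:cons}
For any deterministic levels $t=t_n\in[1,M]$,
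\[
\|\hat f_t-f_\star\|_n+t^{-1}\|\partial_j\hat f_t-u\|_n=O_P\big(t^{-s}+\sqrt{t^d/n}\big).
\]
Under (GD) the same bound holds in $L^2(P)$.
\end{theorem}

The level $t=n^{1/(2s+d)}$ gives the rate $n^{-s/(2s+d)}$, the square of the best rate available from the bound in \citet{F}. Such rates are known for kernel methods \citep{FS}. We record them because the intervals need a pilot estimate of $u$.

\subsection{Asymptotic Distribution of the Test Statistic}

We estimate the noise variance from residuals, in the manner of \citet{HM}, by $\hat\sigma^2=n\|Y-\hat f_M\|_n^2/\|I-S_M\|_F^2$. For a level $k$, put $v_n=k^{2+d/2}/n$ and
\begin{equation}\label{e:plain}
Q=A_k^\top A_k,\qquad \hat\zeta=\mathcal T_j[\hat f_k]-\frac{\hat\sigma^2\tr Q}{n},\qquad \hat v=\frac{\sqrt2\,\hat\sigma^2\|Q\|_F}{n}.
\end{equation}

\begin{theorem}[Null Distribution and Power]\label{t:null}
Let $s>\max\{1,d/4\}$, $k\le M$ and $k/k_0\to\infty$. Then $cv_n\le\hat v\le Cv_n$ with probability tending to one, and the following hold.
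\begin{enumerate}
\item Under $H_0$, $\hat\zeta/\hat v\rightsquigarrow N(0,1)$.
\item If $\zeta=O(v_n)$, then $(\hat\zeta-\zeta)/\hat v\rightsquigarrow N(0,1)$.
\item If $\zeta/v_n\to\infty$, then $\hat\zeta/\hat v\to\infty$ in probability.
\end{enumerate}
\end{theorem}

The test rejects when $\hat\zeta/\hat v$ exceeds the normal quantile $z_{1-\alpha}$. Its asymptotic size is exactly $\alpha$, and the choice $k=M$ requires no knowledge of $s$. By letting $k/k_0$ grow slowly enough, one detects any prescribed separation of larger order than $\rho_n$. The network test thus reaches the rate of \citet{CD} although the design density is unknown and may be discontinuous.

\subsection{Confidence Intervals}

When $\zeta>0$, the error of $\mathcal T_j[\hat f_k]$ has a part that is linear in $\hat u_k-u$ and a part that is quadratic. The linear part calls for the level $n^{1/(2s)}$, and the quadratic part for the smaller level $k_0$. We meet both requirements by combining fits.

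Let $s>\max\{1,d/2\}$, $1\le\gamma\le\log n$ and
\[
k=\gamma k_0,\qquad l_a=2^{-a}k,\qquad m_a=2^{5a/4}k,\qquad J=\max\{a\in\mathbb N:m_a\le n^{1/(2s)}\}.
\]
Since $n^{1/(2s)}\le\min\{M,k_0^2\}$, we have $2^J\le k^{4/5}$, and all levels with $0\le a\le J$ lie in $[1,M]$. Replace the first two definitions in \eqref{e:plain} by
\begin{align}
Q&=A_k^\top A_k+\sum_{a=1}^J\big\{A_{l_a}^\top(A_{m_a}-A_{m_{a-1}})+(A_{m_a}-A_{m_{a-1}})^\top A_{l_a}\big\},\label{e:Q}\\
\hat\zeta&=\mathcal T_j[\hat f_k]+2\sum_{a=1}^J\langle\hat u_{l_a},\hat u_{m_a}-\hat u_{m_{a-1}}\rangle_n-\frac{\hat\sigma^2\tr Q}{n},\label{e:corr}
\end{align}
and compute $\hat v$ from this $Q$. Under (GD), the sum pairs each late increment of the gradient with an early checkpoint of the same run.

The width of the interval uses a sample version of $\mu_n(P)$. For $y\in\R^n$ let
\begin{equation}\label{e:muhat}
\hat\mu(y)^2=\int\frac{\xi_j^2\,\big|n^{-1}\sum_iy_ie^{\ii\xi\cdot X_i}\big|^2}{W(\xi)}\frac{d\xi}{(2\pi)^d},\qquad W(\xi)=n+|\xi|^{2s}+M^{2s-2r}|\xi|^{2r}.
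\end{equation}
Put $\delta_n=n^{-1/2}+M^{1-s}$ and $\hat D=\hat\mu(\hat u_{l_J})+\delta_n\|\hat u_{l_J}\|_n$.

\begin{theorem}[Honest Intervals]\label{t:ci}
Let $s>\max\{1,d/2\}$, $\alpha\in(0,1)$ and $\Lambda_n^+(P)=\Lambda_n(P)+M^{1-s}\sqrt\zeta$.
\begin{enumerate}
\item Take $\gamma=1$. For a constant $C_\alpha$ that depends only on $\alpha,s,d,q,B$, the interval $\hat\zeta\pm C_\alpha(\rho_n+\hat D)$ is honest at level $1-\alpha$. Its length is $O_P(\Lambda_n^+(P))$.
\item Let $\gamma\to\infty$, however slowly. The interval $\hat\zeta\pm(z_{1-\alpha/2}\hat v+\gamma\hat D)$, which does not involve $B$, is honest at level $1-\alpha$. Its length is $O_P(\gamma^{2+d/2}\Lambda_n^+(P))$. Its coverage tends to exactly $1-\alpha$ when $\zeta=O(v_n)$.
\item If $s>1+d/2$, then $\Lambda_n^+(P)\le C\Lambda_n(P)$ for all $P\in\Pc$.
\end{enumerate}
\end{theorem}

\subsection{Optimality at Each Distribution}

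\begin{theorem}[Lower Bounds]\label{t:low}
Let $s>\max\{1,d/2\}$ and $\alpha<1/2$.
\begin{enumerate}
\item For each $\alpha'>2\alpha$ there is $c>0$ with the following property. Let $P_n\in\Pc^\circ$ be any sequence. Let $I_n$ be any interval, possibly designed for $P_n$, whose coverage is at least $1-\alpha-o(1)$ uniformly over the laws in $\Pc$ that differ from $P_n$ only in the regression function. Then
\[
\liminf_nP_n\big(|I_n|\ge c\Lambda_n(P_n)\big)\ge1-\alpha'.
\]
\item If $d\ge4$ and $s<1+d/2$, no interval that is honest at level $1-\alpha$ has length $O_P(\Lambda_n(P))$ uniformly over $\Pc^\circ$.
\end{enumerate}
\end{theorem}

For $s>1+d/2$, Theorems~\ref{t:ci} and~\ref{t:low} match up to a constant at every $P\in\Pc^\circ$. In particular, knowing the design density would not improve the order of the length anywhere in $\Pc^\circ$. Proposition~\ref{p:bench} gives examples. The length is $\rho_n$ at the null, and $n^{-1/2}+\rho_n$ when $pu$ is nonzero, smooth and zero on the boundary. At a linear model with uniform design it is $\sqrt\zeta\,n^{-1/2+1/(4s)}+\rho_n$, so honest root-$n$ inference is impossible even there.

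For $\max\{1,d/2\}<s\le1+d/2$ we prove less. The interval is optimal at each $P\in\Pc^\circ$ with $M^{1-s}\sqrt\zeta\le C\Lambda_n(P)$. By Proposition~\ref{p:bench}(d), these laws include a least favorable one for each value $\zeta\in[0,c]$. The interval is therefore minimax at each such value of $\zeta$.

\subsection{Computation}

No simulation of a limiting process is needed. One eigendecomposition of $\mathbf K$ gives all the matrices $S_t$ and $A_t$. The statistic uses $2J+2=O(\log n)$ fits, which under (GD) are checkpoints of a single run. Finally, $\hat\mu(y)^2=n^{-2}\sum_{i,i'}y_iy_{i'}\Gamma(X_i-X_{i'})$, where $\Gamma$ is the inverse Fourier transform of $\xi_j^2/W(\xi)$ and does not depend on the data.

\section{Conclusion}\label{s:con}

The gradient statistic of a network with unrestricted weights supports a test with a standard normal null limit and rate-optimal power. After a correction along the training path, it also gives an honest interval. For $s>1+d/2$ the length of that interval has the smallest possible order at every distribution in $\Pc^\circ$.

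Our networks are wide and act on the sample essentially as linear smoothers, so the theory does not cover feature learning. The interval takes $s$ as given. We have also not determined the best attainable lengths at individual distributions when $s\le1+d/2$, or whether that threshold is sharp for $d\le3$.

\appendix

\section{Proofs of the Propositions}

The supporting lemmas are in Appendix~\ref{s:lem}. Appendix~\ref{s:key} defines the extension operator, the truncations $f^{[t]}$ and the bump functions $\varphi_z,\chi_z$ used below.

\subsection{Proposition~\ref{p:bench}}

For $h\in H^s(\R^d)$ put $L(h)=\E[u(X)\partial_jh(X)]$ and $\|h\|_*^2=(2\pi)^{-d}\int(n+|\xi|^{2s})|\hat h(\xi)|^2d\xi$, where $\hat h$ is the Fourier transform. Plancherel's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:dual}
\mu_n(P)=\max\{L(h):\|h\|_*\le1\}.
\end{equation}

(a) Let $h$ be $f_\star$ minus its average over $x_j\in[-1,1]$. Then $L(h)=\zeta$, and $\|h\|_2\le C\sqrt\zeta$ by the one-dimensional Poincar\'e inequality. Averaging is bounded on Sobolev spaces of integer order, so $\|h\|_{H^s}\le C$ by interpolation. Extending $h$, we get $\mu_n\ge c\zeta/\sqrt{n\zeta+1}$. This proves the claim if $\zeta\ge1/n$. Otherwise $\sqrt{\zeta/n}\le1/n\le\rho_n$.

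(b) This follows from monotone convergence and Plancherel's theorem.

(c) The numerator in \eqref{e:bench} is $\zeta\sin^2\xi_j\prod_{i\ne j}(\sin\xi_i/\xi_i)^2$. For the upper bound, replace $|\xi|$ by $|\xi_j|$ in the denominator. For the lower bound, integrate over $|\xi_j|\le n^{1/(2s)}$ and $|\xi_i|\le1$, $i\neq j$.

(d) The upper bound follows from $|\xi|^2/(n+|\xi|^{2s})\le n^{-(s-1)/s}$ and $\|pu\|_2^2\le C\zeta$. For the lower bound take bumps with $\kappa=\lceil n^{1/(2s)}\rceil$, standard normal errors, $f_\star=\sqrt\zeta\,x_j$ and $p=2^{-d}(1+\frac12\sum_z\chi_z)$. Then $h=\kappa^{-s}\sum_z\varphi_z$ has $\|h\|_*\le C$ and $L(h)=c\sqrt\zeta\,\kappa^{1-s}$. \qed

\subsection{Proposition~\ref{p:counter}}

Almost surely $X_{1j},\dots,X_{nj}$ are linearly independent over $\mathbb Q$. By Kronecker's theorem there is a sequence $\omega\to\infty$ along which $\sin(\omega X_{ij})\to Y_i$ for all $i$. For $f(x)=\sin(\omega x_j)$ the loss tends to zero, $\E f(X)^2\to1/2$, and $\omega^{-2}\mathcal T_j[f]\to1-\|Y\|_n^2\ge3/4$.

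A minimizer would therefore have zero loss. The map from parameters to fitted values is locally Lipschitz on a space of dimension less than $n$, so its range is a null set of $\R^n$. Almost surely $Y$ is not in that range. \qed

\subsection{Proposition~\ref{p:rep}}

\noindent\textbf{Step 1: Interpolation of values and slopes.}
This is a variant of the classical interpolation argument for networks \citep{Pin}. Call $(f(X_i),\partial_jf(X_i))_{i\le n}\in\R^{2n}$ the jet of $f$. Consider the units $\psi(w\cdot x+b)$ for which $\psi$ is differentiable at every $w\cdot X_i+b$. Suppose that $(a_i,a_i')_{i\le n}$ is orthogonal to all their jets. Then for every $w\in\R^d$ and almost every $b$,
\[
\sum_i\{a_i\psi(w\cdot X_i+b)+a_i'w_j\psi'(w\cdot X_i+b)\}=0 .
\]
Taking Fourier transforms in $b$ gives $F(\omega w)\hat\psi(\omega)=0$ as a distribution in $\omega$, where $F(\xi)=\sum_i(a_i+\ii a_i'\xi_j)e^{\ii\xi\cdot X_i}$. A non-affine Lipschitz function is not a polynomial, so the support of $\hat\psi$ contains some $\omega_0\ne0$. Hence $F(\omega_0w)=0$ for all $w$. Since the $X_i$ are almost surely distinct, all $a_i$ and $a_i'$ vanish. Thus the jets of some $2n$ units span $\R^{2n}$.

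The same units give a map $\Psi:\R^d\to\R^d$ whose coordinates have the jets of $x_1,\dots,x_d$. By the chain rule, $f\circ\Psi$ has the same jet as $f$, and it has one more hidden layer. Every jet is therefore realized at every depth.

\medskip\noindent\textbf{Step 2: Rule (LS).}
The objective depends only on the jet. By Step 1 its minimum equals the minimum of $\|Y-h\|_n^2+t^{-2r}\|h\|_\Hc^2$ over $\Hc$, which is attained only at $h=G_tY$. If $f$ is a minimizing network, the function that attains $\Omega(f)$ must be $G_tY$. So $f$ and $G_tY$ have the same jet.

\medskip\noindent\textbf{Step 3: Movement of the hidden weights under (GD).}
Since $\|Y\|_n=O_P(1)$, we may work on an event $\|Y\|_n\le C$. There are at most $T=M^{2r}\le n^{2r/d}$ iterations. Let $\Phi_\tau:(\R^N,|\cdot|)\to(\R^n,\|\cdot\|_n)$ map output weights to fitted values at iteration $\tau$. Then
\[
c^{\tau+1}=(I-\eta\Phi_\tau^*\Phi_\tau)c^\tau+\eta\Phi_\tau^*Y .
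\]
Suppose that no $(w_\nu,b_\nu)$ has so far moved by more than $1/R$. Then all pre-activations are at most $2R$ in absolute value, so $\eta\|\Phi_\tau\|^2\le1$. It follows that $|c^\tau|\le CT$ and that the residual has norm at most $CT$. Each $c_\nu$ thus moves by at most $CTN^{-1/2}$ per step, which gives $|c_\nu^\tau|\le CT^2N^{-1/2}$. Each $(w_\nu,b_\nu)$ then moves by at most $CT^3/N$ per step, and by at most $\epsilon=CT^4/N=o(1)$ in total. By induction these bounds hold for all $\tau\le T$.

Let $\bar c^\tau$ be the iterates with the hidden weights frozen. Since $\|\Phi_\tau-\Phi_0\|\le C\epsilon$, the recursion gives $|c^\tau-\bar c^\tau|\le C\epsilon T^2$. Let $\pi(x)$ be the fraction of units whose initial pre-activation at $x$ lies in $[-R\epsilon,R\epsilon]$, so that $\E\pi(x)\le\epsilon$. By the Cauchy--Schwarz inequality, the values and the $j$th derivatives of the trained and frozen networks differ at $x$ by at most $C\epsilon T^2+CT\pi(x)^{1/2}$. In either norm this is $O_P(T^3N^{-1/2})$.

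\medskip\noindent\textbf{Step 4: The frozen network.}
Let $K_N$ be the average over the $N$ initial units of the product that defines $K$, and let $\mathbf K_N$ be the corresponding matrix. The frozen network is $n^{-1}\sum_ia_i^\tau K_N(\cdot,X_i)$, where $a^0=0$ and $a^{\tau+1}=(I-\eta\mathbf K_N)a^\tau+\eta Y$. The same recursion with $K$ produces $G_tY$ at $\tau=\lceil t^{2r}\rceil$. Both $I-\eta\mathbf K_N$ and $I-\eta\mathbf K$ have norm at most one. So the two coefficient vectors have $\|\cdot\|_n$ norm at most $CT$, and they differ by at most $CT^2\|\mathbf K_N-\mathbf K\|_F$.

At each pair of points, $K_N-K$ and $\partial_j(K_N-K)$ have mean zero and variance at most $C/N$. This step therefore contributes $O_P(T^2N^{-1/2})$ in either norm. Finally, $T^3N^{-1/2}\le n^{-2}$. \qed

\section{Proof of Theorem~\ref{t:cons}}

Lemma~\ref{l:smooth} gives $\|G_tY-f^{[t]}\|_{(t)}=O_P(t^{-s}+\sqrt{t^d/n})$. By \eqref{e:norms}, this controls $G_tY-f^{[t]}$ and $t^{-1}\partial_j(G_tY-f^{[t]})$ in both norms. The difference $f^{[t]}-f_\star$ is controlled by \eqref{e:trunc} and Markov's inequality. Proposition~\ref{p:rep} transfers the bounds to $\hat f_t$. \qed

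\section{Proof of Theorem~\ref{t:null}}

Apply Lemma~\ref{l:exp} with $J=0$. Since $k/k_0\to\infty$, we have $k^{2-2s}=o(v_n)$. By Lemma~\ref{l:smooth}, the linear term satisfies
\[
\langle u,\beta_k\rangle_n+\langle u,A_k\varepsilon\rangle_n=O_P\big(\sqrt\zeta\,(k^{1-s}+k/\sqrt n)\big)=o_P(\sqrt{\zeta v_n}).
\]
By Lemma~\ref{l:design}, $\|u\|_n^2-\zeta=O_P(\delta_n\sqrt\zeta+\delta_n^2)$. Also $\delta_n^2=o(\rho_n)$, because $s>d/4$. Hence
\[
\hat\zeta-\zeta=\hat vZ_n+o_P(v_n+\sqrt{\zeta v_n}),
\]
and all three claims follow. \qed

\section{Proof of Theorem~\ref{t:ci}}

Write $m=m_J$ and $l=l_J$. Then $m\asymp n^{1/(2s)}$ and $m^{1-s}\asymp m/\sqrt n$. Because $1/(2s)>2/(4s+d)$, we have $2^J\ge n^c$ and $\delta_n^2\le Cm^{2-2s}\le Cn^{-c}\rho_n$. We work on the event $\mathcal E$ of Appendix~\ref{s:lem}.

\medskip\noindent\textbf{Step 1: Properties of $\hat\mu$.}
Let $\|h\|_W^2=(2\pi)^{-d}\int W|\hat h|^2$. Fourier inversion gives
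\[
\hat\mu(y)=\sup\{\langle y,\partial_jh\rangle_n:\|h\|_W\le1\},
\]
so $\hat\mu$ is a seminorm. By \eqref{e:samp}, $\|\partial_jh\|_n\le C(\|\partial_jh\|_2+M^{1-r}\|h\|_{H^r})$. Since $|\xi|^2+M^{2-2r}(1+|\xi|^{2r})\le Cm^{2-2s}W(\xi)$, this yields
\begin{equation}\label{e:m1}
\hat\mu(y)\le Cm^{1-s}\|y\|_n .
\end{equation}
In the other direction, $W(\xi)\le Cn(1+m^{-2r}|\xi|^{2r})$. By \eqref{e:norms}, the extension of any $h\in\Hc$ therefore has $W$-norm at most $C\sqrt n\|h\|_{(m)}$, and so
\begin{equation}\label{e:m2}
|\langle u,\partial_jh\rangle_n|\le C\sqrt n\,\hat\mu(u)\|h\|_{(m)} .
\end{equation}
Finally, $\E|n^{-1}\sum_iu(X_i)e^{\ii\xi\cdot X_i}|^2\le|\E[u(X)e^{\ii\xi\cdot X}]|^2+\zeta/n$. Together with \eqref{e:int}, this gives
\begin{equation}\label{e:m3}
\E\hat\mu(u)^2\le\mu_n(P)^2+C\zeta\delta_n^2 .
\end{equation}

\noindent\textbf{Step 2: The linear term.}
Put $D=\hat\mu(u)+\delta_n\|u\|_n$. We claim that $\langle u,A_mY-u\rangle_n=O_P(1)D$. Decompose
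\[
A_mY-u=A_m\varepsilon+\partial_j(G_mf_\star-f^{[m]})+\partial_j(f^{[m]}-f^{[M]})+\partial_j(f^{[M]}-f_\star),
\]
and take the inner product of each piece with $u$.

Given the covariates, the first product has mean zero and standard deviation
\[
\frac{\sigma}{\sqrt n}\sup_{\|y\|_n\le1}\langle u,\partial_jG_my\rangle_n\le C\hat\mu(u),
\]
by \eqref{e:m2} and Lemma~\ref{l:smooth}(a). The second is $O_P(\sqrt n\,m^{-s})\hat\mu(u)=O_P(1)\hat\mu(u)$, by \eqref{e:m2} and Lemma~\ref{l:smooth}(d). On $m<|\xi|\le M$ we have $W(\xi)\le C|\xi|^{2s}$, so $\|f^{[m]}-f^{[M]}\|_W\le C$, and the third product is at most $C\hat\mu(u)$ in absolute value. The fourth is $O_P(M^{1-s})\|u\|_n$ by \eqref{e:trunc}. This proves the claim.

Lemma~\ref{l:design} also gives $\|u\|_n^2-\zeta=O_P(1)(D+\delta_n^2)$.

\medskip\noindent\textbf{Step 3: Estimation of $D$.}
By \eqref{e:m1}, Theorem~\ref{t:cons} and \eqref{e:levels},
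\begin{equation}\label{e:D}
|\hat D-D|\le Cm^{1-s}\|\hat u_l-u\|_n=O_P\big((lm)^{1-s}+l^{1+d/2}m/n\big)=O_P(n^{-c}\rho_n).
\end{equation}
Combining this with \eqref{e:m3} and Proposition~\ref{p:bench}(a) gives $\hat D=O_P(\Lambda_n^+(P))$. Since $v_n=\gamma^{2+d/2}\rho_n$, both length bounds follow.

\medskip\noindent\textbf{Step 4: Coverage.}
Lemma~\ref{l:exp} and Steps 2 and 3 give
\[
\hat\zeta-\zeta=\hat vZ_n+O_P(1)\hat D+O_P(\gamma^{2-2s}\rho_n)+o_P(v_n).
\]
For $\gamma=1$, the ratio $|\hat\zeta-\zeta|/(\rho_n+\hat D)$ is thus bounded in probability, uniformly over $\Pc$. This proves (a).

For $\gamma\to\infty$, the last two terms are $o_P(\hat v)$, and the coefficient of $\hat D$ is at most $\gamma$ in absolute value with probability tending to one. This proves honesty in (b). If $\zeta=O(v_n)$, then \eqref{e:m1} and \eqref{e:D} give $\gamma\hat D=o_P(v_n)$, so the coverage tends to $1-\alpha$.

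If $s>1+d/2$, then $M^{1-s}\le Cn^{-1/2}$, and (c) follows from Proposition~\ref{p:bench}(a). \qed

\section{Proof of Theorem~\ref{t:low}}

\subsection{Part (a)}

Write $P=P_n$ and let $\epsilon>0$ be a small constant. We construct a prior on regression functions, keeping the design and error laws of $P$, with two properties. The mixture of the sample laws is within $C\epsilon$ of $P^{\otimes n}$ in total variation. With prior probability $1-o(1)$, the importance is at least $\zeta(P)+\Delta$, where $\Delta=c\epsilon^2\Lambda_n(P)$.

Given such a prior, the upper endpoint of $I_n$ is at least $\zeta(P)+\Delta$ with probability at least $1-\alpha-o(1)$ under the mixture. Under $P$ this probability is at least $1-\alpha-C\epsilon-o(1)$. Since $I_n$ also covers $\zeta(P)$ with probability at least $1-\alpha-o(1)$, we get $P(|I_n|\ge\Delta)\ge1-2\alpha-C\epsilon-o(1)$, as required.

\medskip\noindent\textbf{Case 1: $\mu_n\ge\rho_n$.}
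Let $h$ attain \eqref{e:dual}, and use the single function $f_\star+\epsilon h$. It is admissible because $\|h\|_{H^s}\le C$. The Kullback--Leibler divergence between the samples is $n\epsilon^2\|h\|_{L^2(P)}^2/(2\sigma^2)\le C\epsilon^2$, so Pinsker's inequality applies. The importance increases by at least $2\epsilon L(h)=2\epsilon\mu_n$.

\medskip\noindent\textbf{Case 2: $\mu_n<\rho_n$.}
We use the random-sign prior of \citet{IS}. Take $\kappa=\lceil k_0\rceil$ and perturb $f_\star$ by $h_\theta=\epsilon\kappa^{-s}\sum_z\theta_z\varphi_z$, with independent uniform signs $\theta_z$. By \eqref{e:bump}, $f_\star+h_\theta$ is admissible. For an independent copy $\theta'$,
\[
\E_X\exp\{h_\theta(X)h_{\theta'}(X)/\sigma^2\}\le1+\sum_z\theta_z\theta_z'a_z+C\epsilon^4\kappa^{-4s},\qquad0\le a_z\le C\epsilon^2\kappa^{-2s-d}.
\]
One plus the chi-square divergence of the mixture is the mean of the $n$th power of the left side. It is therefore at most
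\[
\exp\{C\epsilon^4(n\kappa^{-4s}+n^2\kappa^{-4s-d})\}\le\exp(C\epsilon^4).
\]
The importance changes by $\E[(\partial_jh_\theta(X))^2]+2L(h_\theta)$. The first term is at least $c\epsilon^2\rho_n$. Under the prior, $L(h_\theta)$ has mean zero. By \eqref{e:dual} and \eqref{e:bump}, its variance is
\[
\epsilon^2\kappa^{-2s}\sup_{|y|=1}L\Big(\sum_zy_z\varphi_z\Big)^2\le C\mu_n^2\kappa^{-d}(n\kappa^{-2s}+1)\le C\rho_n^2\kappa^{-d/2}=o(\rho_n^2).
\]
Chebyshev's inequality completes the construction. \qed

\subsection{Part (b)}

We perturb the design and the regression function with the same signs, as in \citet{RTLV}. Let the errors be standard normal. Fix a smooth $f_0$, compactly supported inside $\X$, that equals $c_0x_j$ on $[-1/2,1/2]^d$ for some $c_0>0$ and has $\|f_0\|_{H^s}\le B/4$. Put
\[
\kappa=\lfloor n^{1/(2s)}/\log n\rfloor,\qquad a=\kappa^{s+d/2}/n=o(1),\qquad\Delta=\kappa^{1+d/2}/n .
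\]
With independent uniform signs $\theta_z$ and small $\epsilon$, define two priors on $\Pc^\circ$ by
\[
p=2^{-d}\Big(1+a\sum_z\theta_z\chi_z\Big),\qquad f_\star=f_0\pm\epsilon\kappa^{-s}\sum_z\theta_z\varphi_z .
\]

\noindent\textbf{Step 1: Separation.}
Since $\int\chi_z=\int\chi_z^3=0$, the importance takes a value $\zeta_\pm$ that does not depend on $\theta$. The two values satisfy $\zeta_+-\zeta_-=c\epsilon a\kappa^{1-s}=c\epsilon\Delta$.

For every law in the support of either prior,
\[
\mu_n\le n^{-1/2}\|\partial_j(pu)\|_2\le Cn^{-1/2}(1+a\kappa+\kappa^{2-s}).
\]
Here $n^{-1/2}a\kappa=\Delta\kappa^s/\sqrt n=o(\Delta)$ and $n^{-1/2}\kappa^{2-s}\le\kappa^{2-2s}\le\rho_n$. Up to a logarithmic factor, $n\Delta$ equals $n^{(d+2)/(4s)}$, while $n\rho_n=n^{(d+4)/(4s+d)}$. Thus $n^{-1/2}=o(\Delta)$ because $s<1+d/2$, and $\rho_n=o(\Delta)$ because $8s<4(d+2)\le d(d+2)$. Hence $\Lambda_n=o(\Delta)$ uniformly on both supports.

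\medskip\noindent\textbf{Step 2: Distance between the mixtures.}
The covariates have the same law under both mixtures. Given the covariates, the signs are independent with means
\[
t_z=\tanh\Big(\sum_i\operatorname{artanh}(a\chi_z(X_i))\Big).
\]
Let $N_z$ be the number of points in cell $z$. It is binomial, with $\E N_z^2\le Cn^2\kappa^{-2d}$. Given $N_z$ and $\theta_z$, the sum consists of $N_z$ independent terms whose means and variances are $O(a^2)$. So
\[
\E[t_z^2\mid N_z]\le C\min\{1,N_za^2+N_z^2a^4\}\le CN_za^2 .
\]

Let $y$ and $h$ be the vectors of values of $Y-f_0$ and of $\epsilon\kappa^{-s}\varphi_z$ at the points of cell $z$. Given the covariates, the cells are independent, and $y$ has density $\bar\phi(y)\{1\pm t_z\tanh(h\cdot y)\}$, where $\bar\phi$ is the equal mixture of $N(h,I)$ and $N(-h,I)$. The squared Hellinger distance between these two densities is at most
\[
2t_z^2\min\{1,|h|^2+|h|^4\}\le C\epsilon^2t_z^2\kappa^{-2s}N_z .
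\]
Observations outside the cells have the same conditional law under both mixtures. Summing over cells and taking expectations bounds the squared Hellinger distance between the mixtures by $C\epsilon^2a^2n^2\kappa^{-2s-d}=C\epsilon^2$.

\medskip\noindent\textbf{Step 3: Conclusion.}
Suppose that an honest $I_n$ has length $O_P(\Lambda_n)$ uniformly. The two events $\{\zeta_\pm\in I_n,\ |I_n|<\zeta_+-\zeta_-\}$ are disjoint. By Step 1, each has probability at least $1-\alpha-o(1)$ under its own mixture. The total variation distance is then at least $1-2\alpha-o(1)$, which contradicts Step 2 for small $\epsilon$. \qed

\section{Supporting Lemmas}\label{s:lem}

The first lemma is known \citep{Bach}. We include a proof for completeness.

\begin{lemma}[The Kernel Space]\label{l:rkhs}
$\Hc=H^r(\X)$, with equivalent norms.
\end{lemma}
\begin{proof}
The space $\Hc$ consists of the functions $\E[a(w,b)(w\cdot x+b)_+^q]$, normed by the least $L^2$ norm of $a$. Fix a smooth cutoff that is supported in $(-R,R)$ and equals one on $[-\sqrt d,\sqrt d]$. Integrating over $b$ and multiplying by the cutoff gives a profile $h_w\in H^{q+1}(\R)$ of norm at most $C\|a(w,\cdot)\|_2$. Conversely, by Taylor's formula, any profile in $H^{q+1}(\R)$ multiplied by the cutoff is such an integral over $b$, with $a(w,-\,\cdot)$ proportional to its derivative of order $q+1$. So $\Hc$ consists of the functions $\E h_w(w\cdot x)$, with squared norm equivalent to $\inf\E\|h_w\|_{H^{q+1}}^2$.

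Write $h_w(y)=\int V_w(\omega)e^{\ii\omega y}d\omega$. The frequencies $|\omega|\le1$ contribute a function whose derivatives are all bounded by $C(\E\|h_w\|_2^2)^{1/2}$. In polar coordinates, the others contribute $\int_{|\xi|>1}F(\xi)e^{\ii\xi\cdot x}d\xi$, where $F(\omega w)=c_d\,\omega^{1-d}\{V_w(\omega)+V_{-w}(-\omega)\}$ and $1/c_d$ is the area of $S^{d-1}$. Since $2r+1-d=2q+2$, we have $\int|F|^2|\xi|^{2r}\le C\E\|h_w\|_{H^{q+1}}^2$.

Conversely, $h=\int F(\xi)e^{\ii\xi\cdot x}d\xi\in H^r(\R^d)$ is represented by $V_w(\omega)=|\omega|^{d-1}F(\omega w)/(2c_d)$. For this choice, $\E\|h_w\|_{H^{q+1}}^2\le C\int|F|^2|\xi|^{d-1}(1+|\xi|^2)^{q+1}\le C\|h\|_{H^r}^2$.
\end{proof}

Divide $\X$ into $M^d$ equal cubes. Let $\mathcal E$ be the event that each contains between $nM^{-d}/(2B)$ and $2BnM^{-d}$ design points. By Chernoff's bound, $P(\mathcal E^c)\le2n\exp(-c\log^2n)$. From now on we work on $\mathcal E$, and expectations involving $G_t$ are restricted to it. For $h\in\Hc$ put
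\[
\|h\|_{(t)}^2=\|h\|_n^2+t^{-2r}\|h\|_\Hc^2 .
\]
The next lemma is a sampling inequality of the kind in \citet{NWW}.

\begin{lemma}[Sampling]\label{l:samp}
For $\varrho\in\{r-1,r\}$ and $h\in H^\varrho(\X)$,
\begin{equation}\label{e:samp}
\|h\|_n\le C(\|h\|_2+M^{-\varrho}\|h\|_{H^\varrho}),\qquad\|h\|_2\le C(\|h\|_n+M^{-\varrho}\|h\|_{H^\varrho}).
\end{equation}
For $h\in\Hc$ and $1\le t\le M$,
\begin{equation}\label{e:norms}
\|h\|_2+t^{-r}\|h\|_{H^r}+t^{-1}\|\partial_jh\|_2+t^{-1}\|\partial_jh\|_n+t^{-d/2}\|h\|_\infty\le C\|h\|_{(t)} .
\end{equation}
\end{lemma}
\begin{proof}
Note that $\varrho\ge1$ and $\varrho>d/2$. On a unit cube, the Sobolev and Poincar\'e inequalities bound the oscillation of $h$ by $C(|h|_{H^1}+|h|_{H^\varrho})$. Let $O^2$ be the average, over the $M^d$ cubes, of the squared oscillation of $h$. Rescaling, summing and interpolating give, for any $\epsilon>0$,
\[
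O^2\le C(M^{-2}|h|_{H^1}^2+M^{-2\varrho}|h|_{H^\varrho}^2)\le\epsilon\|h\|_2^2+C_\epsilon M^{-2\varrho}\|h\|_{H^\varrho}^2 .
\]
On $\mathcal E$ we have $\|h\|_n^2\le C(\|h\|_2^2+O^2)$ and $\|h\|_2^2\le C(\|h\|_n^2+O^2)$. Taking $\epsilon$ small proves \eqref{e:samp}.

This bounds the first two terms of \eqref{e:norms}. The extension of $h$ therefore satisfies $\int(1+|\xi/t|^{2r})|\hat h|^2\le C\|h\|_{(t)}^2$. That bounds the third term directly, and the fifth by the Cauchy--Schwarz inequality. For the fourth, apply \eqref{e:samp} to $\partial_jh$ with $\varrho=r-1$.
\end{proof}

\begin{lemma}[Smoother Bounds]\label{l:smooth}
Let $1\le t\le M$, let $\mathbf e_i$ be the coordinate vectors of $\R^n$, and put $\beta_t=A_tf_\star-u$.
\begin{enumerate}
\item $\|G_ty\|_{(t)}\le C\|y\|_n$ and $\|A_t\|_\op\le Ct$.
\item $\|G_t\mathbf e_i\|_{(t)}\le Ct^{d/2}/n$. Consequently $|A_t\mathbf e_i|\le Ct^{1+d/2}/\sqrt n$, $\|A_t\|_F\le Ct^{1+d/2}$, $\tr S_t\le Ct^d$ and $\E\|G_t\varepsilon\|_{(t)}^2\le Ct^d/n$.
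\item For $h\in\Hc$, $\|G_th-h\|_{(t)}\le Ct^{-r}\|h\|_\Hc$ and $\|A_th-\partial_jh\|_n\le Ct^{1-r}\|h\|_\Hc$.
\item $\E\|G_tf_\star-f^{[t]}\|_{(t)}^2\le Ct^{-2s}$, $\E\|S_tf_\star-f_\star\|_n^2\le Ct^{-2s}$ and $\E\|\beta_t\|_n^2\le Ct^{2-2s}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U:\Hc\to(\R^n,\|\cdot\|_n)$ be evaluation at the design points, $\Sigma=U^*U$ and $\lambda=t^{-2r}$. Then $G_t=g_t(\Sigma)U^*$ and $\|h\|_{(t)}=\|(\Sigma+\lambda)^{1/2}h\|_\Hc$. The spectrum of $\Sigma$ lies in $[0,1/\eta]$. On that interval, both choices of $g_t$ satisfy
\[
0\le g_t(z)\le\frac C{z+\lambda},\qquad0\le1-zg_t(z)\le\frac{C\lambda}{z+\lambda}.
\]
Hence $(z+\lambda)zg_t(z)^2\le C$ and $(z+\lambda)(1-zg_t(z))^2\le C\lambda$. These give the first bounds in (a) and (c). Since $U^*\mathbf e_i=K(\cdot,X_i)/n$,
\[
\|G_t\mathbf e_i\|_{(t)}\le\frac Cn\|(\Sigma+\lambda)^{-1/2}K(\cdot,X_i)\|_\Hc=\frac Cn\sup_{\|h\|_{(t)}\le1}h(X_i)\le\frac{Ct^{d/2}}n .
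\]
The remaining claims in (a)--(c) follow from \eqref{e:norms} and from the fact that the errors are conditionally uncorrelated. By (a) and (c),
\[
\|G_tf_\star-f^{[t]}\|_{(t)}\le C\|f_\star-f^{[t]}\|_n+Ct^{-r}\|f^{[t]}\|_\Hc .
\]
Now \eqref{e:trunc} and \eqref{e:norms} give (d).
\end{proof}

\begin{lemma}[Design Error and Noise Variance]\label{l:design}
We have $\|u\|_n-\sqrt\zeta=O_P(\delta_n)$. If $s>d/4$, then $\hat\sigma^2-\sigma^2=O_P(n^{-1/2})$.
\end{lemma}
\begin{proof}
Let $h=\partial_jf^{[M]}$. By \eqref{e:trunc}, $u-h$ is $O_P(M^{1-s})$ both in $\|\cdot\|_n$ and in $L^2(P)$. The Cauchy--Schwarz inequality in frequency and \eqref{e:int} give $\|h\|_\infty^2\le Cn\delta_n^2$. If $h$ does not vanish on $\X$, then
\[
\E(\|h\|_n-\|h\|_{L^2(P)})^2\le\frac{\operatorname{Var}(\|h\|_n^2)}{\|h\|_{L^2(P)}^2}\le\frac{\|h\|_\infty^2}n\le C\delta_n^2 .
\]
This proves the first claim.

For the second, Proposition~\ref{p:rep} lets us replace the residual vector by $VY$, where $V=I-S_M$. We have $0\preceq V\preceq I$ and $\|V\|_F^2\ge n-2\tr S_M\ge n/2$. By Lemma~\ref{l:smooth}(d), $\|Vf_\star\|_n^2=O_P(M^{-2s})=O_P(n^{-1/2})$. The cross term $\langle Vf_\star,V\varepsilon\rangle_n$ has conditional mean zero and variance $O_P(1/n)$. Finally, $\|V\varepsilon\|_n^2$ has conditional mean $\sigma^2\|V\|_F^2/n$ and variance at most $C\|V^2\|_F^2/n^2\le C/n$.
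\end{proof}

The last two lemmas apply in the setting of Theorem~\ref{t:ci}, and also in that of Theorem~\ref{t:null} with $J=0$. In both settings $2^J\le k^{4/5}$ and
\begin{equation}\label{e:levels}
l_am_a=2^{a/4}k^2,\qquad l_a^{1+d/2}m_a=2^{-a(2d-1)/4}k^{2+d/2}.
\end{equation}
For families $x=(x_t)$ of vectors indexed by the levels, let $\Bc$ be the symmetric bilinear form with
\[
\Bc(x,x)=\|x_k\|_n^2+2\sum_{a=1}^J\langle x_{l_a},x_{m_a}-x_{m_{a-1}}\rangle_n .
\]
Writing $Ay=(A_ty)_t$, we have $\Bc(Ay,Ay)=y^\top Qy/n$. If a single vector $y$ is regarded as a constant family, the sum telescopes and
\begin{equation}\label{e:tele}
\Bc(y+x,y+x)=\|y\|_n^2+2\langle y,x_{m_J}\rangle_n+\Bc(x,x).
\end{equation}
For $\varrho>1$, summing a geometric series in \eqref{e:levels} shows that
\begin{equation}\label{e:geo}
\|x_t\|_n\le\vartheta t^{1-\varrho}\text{ for all }t\quad\Longrightarrow\quad|\Bc(x,x)|\le C\vartheta^2k^{2-2\varrho}.
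\end{equation}
By the Cauchy--Schwarz inequality, the same bound holds for $\E|\Bc(x,x)|$ if the hypothesis holds in mean square.

\begin{lemma}[The Matrix $Q$]\label{l:Q}
We have $\|Q\|_F\asymp k^{2+d/2}$, $\|Q\|_\op\le Ck^{2+1/5}$ and $\max_i|Q_{ii}|\le Cv_nM^{d/2}$.
\end{lemma}
\begin{proof}
Lemma~\ref{l:smooth} gives
\[
\|Q\|_F\le C\sum_{a=0}^Jl_a^{1+d/2}m_a,\qquad\|Q\|_\op\le C\sum_{a=0}^Jl_am_a,\qquad|Q_{ii}|\le\frac Cn\sum_{a=0}^J(l_am_a)^{1+d/2}.
\]
The upper bounds follow from \eqref{e:levels} and $m_a\le M$.

For the lower bound, take bumps with $\kappa=\lfloor\epsilon k\rfloor$, where $\epsilon$ is a small constant, and let $h$ lie in their span. By \eqref{e:bump}, $\|h\|_{H^r}\le C\kappa^r\|h\|_2$ and $\|\partial_jh\|_2=c\kappa\|h\|_2$. So \eqref{e:samp} gives
\[
\|h\|_n\le C\|h\|_2,\qquad\|\partial_jh\|_n\ge(c-C\epsilon^{r-1})\kappa\|h\|_2 .
\]
Put $x_t=A_th-\partial_jh$. By Lemma~\ref{l:smooth}(c), $\|x_t\|_n\le Ct^{1-r}\kappa^r\|h\|_2$. From \eqref{e:tele} and \eqref{e:geo}, for small $\epsilon$,
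\[
\frac{h^\top Qh}n\ge\frac12\|\partial_jh\|_n^2-2\|x_{m_J}\|_n^2-|\Bc(x,x)|\ge(c-C\epsilon^{2r-2})\kappa^2\|h\|_2^2\ge c'\kappa^2\|h\|_2^2 .
\]
In particular, evaluation at the design points is injective on this span. The Rayleigh quotient of $Q$ is thus at least $c\kappa^2$ on a subspace of dimension $\kappa^d$. By the Courant--Fischer theorem, $\|Q\|_F^2\ge c\kappa^{4+d}$.
\end{proof}

\begin{lemma}[Expansion]\label{l:exp}
With probability tending to one, $cv_n\le\hat v\le Cv_n$. There are variables $Z_n\rightsquigarrow N(0,1)$ such that
\[
\hat\zeta-\zeta=\hat vZ_n+2\langle u,A_{m_J}Y-u\rangle_n+(\|u\|_n^2-\zeta)+O_P(k^{2-2s})+o_P(v_n).
\]
\end{lemma}
\begin{proof}
The claim about $\hat v$ follows from Lemmas~\ref{l:design} and~\ref{l:Q}.

We have $\|A_tY\|_n\le Ct\|Y\|_n$, and the levels sum to $O(n)$. By Proposition~\ref{p:rep}, replacing every $\hat u_t$ by $A_tY$ changes $\hat\zeta$ by $O_P(1/n)=o_P(v_n)$. Since $A_tY=u+\beta_t+A_t\varepsilon$, identity \eqref{e:tele} gives
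\[
\Bc(AY,AY)=\|u\|_n^2+2\langle u,A_{m_J}Y-u\rangle_n+\Bc(\beta,\beta)+2\Bc(\beta,A\varepsilon)+\varepsilon^\top Q\varepsilon/n .
\]
By \eqref{e:geo} and Lemma~\ref{l:smooth}(d), $\Bc(\beta,\beta)=O_P(k^{2-2s})$.

The term $\Bc(\beta,A\varepsilon)$ has conditional mean zero. By Lemma~\ref{l:smooth}(a,d), its conditional standard deviation has expectation at most
\[
Cn^{-1/2}\sum_{a=0}^J(m_al_a^{1-s}+l_am_a^{1-s})\le Cn^{-1/2}m_Jl_J^{1-s}.
\]
In the setting of Theorem~\ref{t:null}, this is $C(k^{2-2s}\cdot k^2/n)^{1/2}=o(v_n)$. In that of Theorem~\ref{t:ci}, it is at most $C(l_Jm_J)^{1-s}=o(v_n)$.

Lemmas~\ref{l:design} and~\ref{l:Q} give $(\hat\sigma^2-\sigma^2)\tr Q/n=O_P(v_n\sqrt{M^d/n})=o_P(v_n)$. It remains to show that
\[
Z_n=\frac{\varepsilon^\top Q\varepsilon-\sigma^2\tr Q}{\sqrt2\,\sigma^2\|Q\|_F}\rightsquigarrow N(0,1).
\]
This is a limit theorem of the type in \citet{dJ}, and we verify it conditionally on the covariates. The diagonal part of $Z_n$ has variance at most $C\sum_iQ_{ii}^2/\|Q\|_F^2\le CM^d/n\to0$.

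In the off-diagonal part, replace the $\varepsilon_i$ one at a time by independent $N(0,\sigma^2)$ variables. That part is affine in the $i$th variable. By the fourth-moment bound, its slope has third absolute moment at most $C|Q\mathbf e_i|^3/\|Q\|_F^3$. For a test function with three bounded derivatives, Taylor's formula bounds the total change in expectation by
\[
C\sum_i|Q\mathbf e_i|^3/\|Q\|_F^3\le C\|Q\|_\op/\|Q\|_F\to0 .
\]
For Gaussian errors, restore the negligible diagonal and diagonalize $Q$. Lyapunov's theorem applies, again because $\|Q\|_\op/\|Q\|_F\to0$.
\end{proof}

\section{Key Inequalities}\label{s:key}

\paragraph{Sobolev spaces.}
The space $H^\varrho(\X)$ consists of restrictions of functions in $H^\varrho(\R^d)$, with the quotient norm. We use the following standard facts for a cube \citep{St,AF}. There is one linear extension operator that is bounded from $H^\varrho(\X)$ to $H^\varrho(\R^d)$ for all $0\le\varrho\le r$. The spaces form an interpolation scale. The norm is equivalent to $\|h\|_2+|h|_{H^\varrho}$, where $|h|_{H^\varrho}$ is the Sobolev--Slobodeckij seminorm, whose square is superadditive over disjoint cubes. For $\varrho>d/2$, $\|h\|_\infty\le C\|h\|_{H^\varrho}$.

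\paragraph{Truncation.}
Extend $f_\star$ to $\R^d$, and let $f^{[t]}$ be the part of the extension with frequencies $|\xi|\le t$. Plancherel's theorem gives, for $t\ge1$,
\begin{equation}\label{e:trunc}
\|f_\star-f^{[t]}\|_2+t^{-1}\|\partial_j(f_\star-f^{[t]})\|_2+t^{-r}\|f^{[t]}\|_{H^r}\le Ct^{-s}.
\end{equation}
Since $2r>d+2$ and $M^d\log n\le n$, integration in polar coordinates gives
\begin{equation}\label{e:int}
\int_{|\xi|\le M}\frac{|\xi|^2\,d\xi}{1+|\xi|^{2s}}+\int_{\R^d}\frac{|\xi|^2\,d\xi}{W(\xi)}\le C(1+M^{d+2-2s}\log n)\le Cn\delta_n^2 .
\end{equation}

\paragraph{Bumps.}
Fix $\varphi\in C_c^\infty((-1/2,1/2)^d)$ that is even in $x_j$ and has $\|\partial_j\varphi\|_\infty=1$. For an integer $\kappa\ge1$, divide $[-1/2,1/2]^d$ into $\kappa^d$ equal cells, indexed by their centers $z$. Put $\varphi_z(x)=\varphi(\kappa(x-z))$ and $\chi_z=\kappa^{-1}\partial_j\varphi_z$. For $h=\sum_zy_z\varphi_z$ and $0\le\varrho\le r$,
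\begin{equation}\label{e:bump}
\|h\|_2=c\kappa^{-d/2}|y|,\qquad\|\partial_jh\|_2=c'\kappa\|h\|_2,\qquad\|h\|_{H^\varrho(\R^d)}\le C\kappa^\varrho\|h\|_2 .
\end{equation}
For integer orders this follows from the disjoint supports, and the general case follows by interpolation.

\section{Table of Notation}

\begin{center}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$u,\ \zeta$ & $\partial_jf_\star$ and its mean square\\
$\Lambda_n=\mu_n+\rho_n$ & Benchmark length \eqref{e:bench}\\
$k_0,\ M$ & Testing level and largest level\\
$l_a,\ m_a$ & Coarse and fine levels in the correction\\
$G_t,\ S_t,\ A_t$ & Linear fit, its values and its $j$th derivatives\\
$v_n,\ \hat v$ & Order and estimate of the null standard deviation\\
$\hat\mu,\ \hat D$ & Sample modulus and allowance for the linear error\\
\hline
\end{tabular}
\end{center}

\end{document}
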